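# A sharp computational threshold for finding vectors that ℓ₁ minimization fails to recover

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an $n\times p$ Gaussian matrix and $p\gg n$, ℓ₁ minimization recovers a typical $k$-sparse vector from about $2k\log(p/n)$ measurements, and all such vectors from about $2e\,k\log(p/n)$. Between these values, unrecoverable vectors are rare. Dossal observed numerically that a greedy search can nevertheless find some of them.

We determine how far such a search can go. The threshold is
$$n=\frac{2}{2\log2-1}\,k\log(p/n)=5.177\ldots\,k\log(p/n).$$
With fewer measurements, a greedy algorithm finds an unrecoverable vector using a bounded number of matrix–vector products. With more, every algorithm needs order $n$ products, whatever it computes between them, and every polynomial of degree $o(k)$ in the matrix fails. Since $2e=5.436\ldots$, there is a phase in which ℓ₁ minimization has counterexamples that neither class of algorithms can find.

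**Keywords:** ℓ₁ minimization, identifiable vectors, phase transition, greedy algorithms, query complexity, low-degree hardness.

## 1 Introduction

### 1.1 Sparse recovery

Let $A$ be an $n\times p$ matrix with columns $a_j$. A vector $x$ is *identifiable* if it is the only minimizer of $\|z\|_1$ subject to $Az=Ax$. Write $S$ for its support and $s$ for its sign vector. Taking directional derivatives shows that $x$ is not identifiable exactly when
$$\text{some nonzero }h\in\ker A\text{ satisfies }\langle s,h\rangle\ge\|h_{S^c}\|_1.\tag{1}$$
For a given $x$, this is decided by a linear program. We study the search problem: given $A$, produce a very sparse vector that is not identifiable.

**Notations.** The entries of $A$ are independent $N(0,1/n)$, and limits are taken with
$$p/n\to\infty,\qquad \log p=o(n).\tag{2}$$
For a constant $\tau>0$, put
$$L=\log(p/n),\qquad\lambda=\sqrt{2L/n},\qquad k=\lfloor\tau/\lambda^2\rfloor .$$
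Thus $k\sim\tau n/(2L)$, $k\to\infty$ and $k=o(n)$. The *size* of a set $J$ is $\sigma(J)=\lambda^2|J|$. The vector $h_J$ equals $h$ on $J$ and vanishes elsewhere, and $A_J$ is the submatrix of columns in $J$. Norms without a subscript are Euclidean or operator norms.

### 1.2 State of affairs

Donoho and Tanner [3] located two transitions in the regime (2). A $k$-sparse vector chosen independently of $A$ is identifiable with high probability if $\tau<1$, and is not if $\tau>1$. If $\tau<1/e$, then with high probability all $k$-sparse vectors are identifiable. See [18] for refinements at fixed $n/p$.

Neither result describes a signal chosen by someone who knows $A$ but has limited resources. This question arises at the end of Dossal's paper [4]. For $200\times1000$ matrices, his random trials found essentially no failures up to sparsity 35. A greedy search, however, produced non-identifiable vectors with fewer than 16 nonzero entries. Dossal, Peyré and Fadili [5] developed this search numerically. We know of no theorem locating its limit.

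### 1.3 Contributions

Set
$$\tau_*=2\log2-1=0.3862\ldots$$
We consider two standard models of computation.

**Definition 1.** An algorithm *uses $T$ products* if it accesses $A$ only through $T$ adaptively chosen products $Av$ or $A^\top w$. It may be randomized and may perform arbitrary measurable computations between products.

**Definition 2.** A square-integrable function $f(A)\in\mathbb R^p$, possibly depending on an independent random seed, has *degree at most $D$* if it is a sum of functions each depending on at most $D$ columns of $A$. Polynomials of degree $D$ in the entries are examples.

**Theorem 1.** *Let $\tau>\tau_*$. A greedy algorithm using $O_\tau(1)$ products returns a non-identifiable $k$-sparse vector with probability tending to 1.*

*If $\log k/\log L\to\infty$, for instance if $p$ is polynomial in $n$, the sign vector of its output is within mean squared distance $o(k)$ of a function of degree $o(k)$.*

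**Theorem 2.** *Let $\tau<\tau_*$. There is $c>0$ such that, whenever $n/c\le p\le e^{cn}$, every algorithm using at most $cn$ products returns a non-identifiable $k$-sparse vector with probability at most $e^{-cn}$.*

**Theorem 3.** *Let $\tau<\tau_*$. Let $f$ have degree $o(k)$, with $\mathbb E\|f\|^2=O(k)$, and let $\epsilon_n\to0$. With probability tending to 1, every $k$-sparse $s\in\{-1,0,1\}^p$ with $\|s-f(A)\|^2\le\epsilon_nk$ is identifiable.*

Since $n$ products reveal the whole matrix, the order $n$ in Theorem 2 cannot be improved. The next statement shows that the lower bounds concern objects that exist. It is the high-probability counterpart of the expected face counts in [3]. Its proof uses the standard second moment method, and we claim no novelty for it.

**Proposition 1.** *If $\tau>1/e=0.3678\ldots$, a non-identifiable $k$-sparse vector exists with probability tending to 1.*

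There are therefore four phases.

| Range | Non-identifiable $k$-sparse vectors |
|---|---|
| $\tau<1/e$ | do not exist |
| $1/e<\tau<\tau_*$ | exist, but are hard to find in both models |
| $\tau_*<\tau<1$ | are rare, but found with $O(1)$ products |
| $\tau>1$ | are typical |

The lower bounds are unconditional within their models. They do not cover all polynomial-time algorithms, and we do not determine the threshold at a fixed ratio $n/p$.

### 1.4 Relation to prior work

Computing the null space constant is NP-hard in the worst case [19], which gives no threshold for Gaussian matrices. Constant-factor gaps between greedy and optimal solutions are known for large submatrices of Gaussian matrices [7], with sharp results for online algorithms [1].

Sharp thresholds for Lipschitz algorithms come from the branching overlap gap method of Huang and Sellke [9]. For proportional Gaussian problems, the closest results are the stochastic control formulas of Montanari and Zhou [15] and of Huang, Sellke and Sun [11]. These concern message passing or Lipschitz algorithms. Our lower bounds assume neither Lipschitz continuity nor concentration of overlaps.

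Several tools are borrowed.

- Conditioning a Gaussian matrix on adaptive products is classical [2, 17]. Nets over the coefficients of the iterates appear in [13].
- Following a stable algorithm along a path of correlated inputs comes from [6]. Bounding the probability of such a path by positivity comes from [10].
- The peeling in Section 3.3 is modelled on the study of frozen variables in random constraint satisfaction [14].

## 2 Geometric insight

This section is heuristic. It explains the constant and is not used as a proof.

In a direction chosen independently of $A$, the polytope $\operatorname{conv}(\pm a_j)$ has radius about $\lambda$. So $Ax$ has a representation of ℓ₁ norm about $\|Ax\|/\lambda$. Put
$$R=\|Ax\|,\qquad M=\lambda\|x\|_1,\qquad\theta=\frac{M}{M+R}.$$
Recovery should fail once $\theta>1/2$. This agrees with the search in [4], which maximizes the norm of $d_0=A_S(A_S^\top A_S)^{-1}s$, because $\lambda\|d_0\|\ge M/R$.

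Among unused columns, one can find a set of small size $dt$ whose correlations with $Ax/R$ are about $-\lambda$. Adding them with coefficient $\lambda u$ gives
$$dM=u\,dt,\qquad d(R^2)=(u^2-2uR)\,dt.$$
The best choice is $u=R/\theta$, and then $d\theta/dt=(1-\theta)/(2\theta)$. The size needed to reach a level $\theta$ is therefore
$$\Phi(\theta)=\int_0^\theta\frac{2v}{1-v}\,dv,\qquad\Phi(1/2)=\tau_*.\tag{3}$$
To do better, one needs a large set of columns that are each more than $\lambda$-correlated with a combination of the others. We call such a set a *core*.

## 3 The lower bounds

### 3.1 Strategy of proof

For Theorem 2, we order the coordinates by the time at which the algorithm first uses them substantially. Only information received before that time can have helped to select a coordinate. A weighted Cauchy–Schwarz inequality turns this into $\tau\ge\tau_*$.

For Theorem 3, we show that a solution below $\tau_*$ contains a core that can be extracted in a stable way. As the columns are slowly resampled, this core must keep acquiring unusually correlated columns, and there are too few of those.

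Call a nonnegative random variable *negligible* if, for every $\gamma>0$, it exceeds $\gamma$ with probability at most $e^{-c(\gamma)n}$ for large $n$. The next two lemmas are proved in Appendix A. They hold for any matrix with $O(p)$ independent $N(0,I_n/n)$ columns.

**Lemma 1.** *If $g\sim N(0,I_p/n)$, then $\|(|g|-\lambda)_+\|$ is negligible. There is a negligible $\Delta$ such that, for all $h$,*
$$\big|\,\|Ah\|-\|h\|\,\big|\le\lambda\|h\|_1+\Delta\|h\|.$$
*In particular, the singular values of $A_J$ are within $\sqrt{\sigma(J)}+\Delta$ of 1.*

**Lemma 2.** *Fix $r$ and $C$. With probability at least $1-e^{-cn}$, the following holds for all disjoint sets $B_0,\dots,B_r$ of total size at most $C$. If $\|w_\ell\|\le1$ and $w_\ell$ lies in the span of the columns in $B_0\cup\dots\cup B_{\ell-1}$, then*
$$\sum_{\ell=1}^r\|A_{B_\ell}^\top w_\ell\|^2\le\sum_{\ell=0}^r\sigma(B_\ell)+1.$$

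### 3.2 Proof of Theorem 2

Suppose the theorem is false. Then, along a sequence satisfying (2), some algorithms use $o(n)$ products and succeed with probability $e^{-o(n)}$. Call an event of probability $e^{-o(n)}$ *substantial*. We can shrink a substantial event, keeping it substantial, so that any finite list of negligible variables is $o(1)$ on it.

**Step 1: an approximate null vector.** Let $S$ and $s$ be the support and sign of the output. Query the columns of $A_S$. For $z$ supported on $S^c$, define
$$F(z)=\min\{\|Au+Az\|^2:\ u=u_S,\ \langle s,u\rangle=1\}.$$
This equals $\|\Pi(y+Az)\|^2$ for a known vector $y$ and a known orthogonal projector $\Pi$. A gradient of $F$ thus costs two products.

Almost surely, any $k$ columns are independent. On success, (1) therefore shows that $F$ vanishes somewhere on the unit ℓ₁ ball. After $T'$ steps on that ball, the Frank–Wolfe method gives
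$$F(z)\le\frac{16\max_j\|a_j\|^2}{T'+2}$$
by [12, Theorem 1]. Take $T'=\lceil\sqrt{nk}\rceil$, and let $u$ attain $F(z)$. Then $\|u\|_1\ge1\ge\|z\|_1$ and $\|u\|^2\ge1/k$.

Normalize $u+z$ and apply Lemma 1 to $\max_j\|a_j\|$. Using $o(n)$ products in total, we obtain on a substantial event a vector $h$ with
$$\|h\|=1,\qquad\|Ah\|=o(1),\qquad\|h_{S^c}\|_1\le\|h_S\|_1.\tag{4}$$

**Step 2: the information in the products.** We may arrange the algorithm in $T=o(n)$ rounds. Let $V_t$ and $W_t$ be the spans of the vectors $v_1,\dots,v_t$ and $w_1,\dots,w_t$ defined below. Round $t$ has one of two forms.

- Choose a unit $v_t\perp V_{t-1}$ and observe $Av_t$. Write its projection on $W_{t-1}^\perp$ as $r_tw_t$, with $\|w_t\|=1$ and $r_t>0$. Observe $A^\top w_t$.
- Put $v_t=0$ and $r_t=1$. Choose a unit $w_t\perp W_{t-1}$ and observe $A^\top w_t$.

Then $AV_t\subset W_t$. One extra round ensures that $h\in V_T$.

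Given the first $t$ rounds, the block of $A$ between $V_t^\perp$ and $W_t^\perp$ still has independent $N(0,1/n)$ entries. This follows by induction, since each product reveals an orthogonal projection of the previous block. Hence $nr_t^2$ is $\chi^2_{n-t+1}$ in a round of the first form, and
$$A^\top w_t=r_tv_t-P_{V_t^\perp}g_t.$$
Here $g_t\sim N(0,I_p/n)$ is independent of the earlier rounds and of $v_t$. Its component in $V_t$ is supplied by auxiliary randomness.

Let $G$ have rows $g_t$. Put $b_t=\langle v_t,h\rangle$ and $\Gamma_{ti}=\langle g_t,v_i\rangle\mathbf 1_{i\le t}$. Then
$$\langle w_t,Ah\rangle=r_tb_t-(Gh)_t+(\Gamma b)_t.$$

The variable $\max_t|r_t-1|$ is negligible, and so is $\|\Gamma\|$. Indeed, for fixed unit vectors $\alpha,\alpha'$,
$$\alpha^\top\Gamma\alpha'=\sum_t\alpha_t\Big\langle g_t,\sum_{i\le t}\alpha'_iv_i\Big\rangle$$
is a sum of conditionally centered Gaussians with total variance at most $1/n$. A union bound over $1/4$-nets of cardinality $9^T=e^{o(n)}$ gives the claim. Thus $\|Gh-b\|=o(1)$ on a substantial event.

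The unit sphere of $\mathbb R^T$ has an $o(1)$-net of cardinality $e^{o(n)}$. So there is a *deterministic* unit vector $\beta$ such that, on a substantial event, (4) holds together with
$$\|b-\beta\|=o(1),\qquad\|Gh-\beta\|=o(1).\tag{5}$$

**Step 3: ordering the coordinates.** Fix $m$, and put $q_t=\sum_{i\le t}\beta_i^2$. For $0\le\ell<m$, let $t_\ell$ be the first $t$ with $q_t>\ell/m$. Put $t_m=T+1$.

For $\ell<m$, the vector $H_\ell=\sum_{t\le t_\ell}\beta_tv_t$ is determined before $g_{t_\ell}$. It has norm at most 1, and (5) gives
$$\|h-H_\ell\|^2\le1-\ell/m+o(1).$$

Let $\ell(j)$ be the first $\ell<m$ with $|H_\ell(j)|>L^{-1/4}\lambda$, or $m$ if there is none. Put $J_\ell=\{j:\ell(j)=\ell\}$. For $\ell<m$, this set is determined before $g_{t_\ell}$ and has at most $\sqrt L/\lambda^2=o(n)$ elements.

If $\ell(j)>\ell$, then $h_j^2\le(h_j-H_\ell(j))^2+2L^{-1/4}\lambda|h_j|$. Since (4) gives $\lambda\|h\|_1\le2\sqrt\tau$, we obtain
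$$\sum_{j:\,\ell(j)>\ell}h_j^2\le1-\ell/m+o(1).\tag{6}$$

**Step 4: the weighted inequality.** Parametrize $q\in[0,1]$ by $q=6\theta^2-4\theta^3$, with $\theta\in[0,1/2]$. Define the increasing functions
$$\psi(q)=(1-\theta)^{-2},\qquad\kappa(q)=\theta/(1-\theta).$$
Since $dq=12\theta(1-\theta)\,d\theta$,
$$\int_0^1\psi=6\tau_*,\qquad\int_0^q\psi^2=6\kappa(q)^2,\qquad1+\kappa=\sqrt\psi,\qquad\kappa\le1.$$
Write $\psi_\ell=\psi(\ell/m)$ and $\kappa_\ell=\kappa(\ell/m)$.

Let $\alpha_t$ be $\beta_t$ times the average of $\psi$ on $[q_{t-1},q_t]$, with $\alpha_t=0$ if $\beta_t=0$. Set $Y_\ell=\sum_{t<t_\ell}\alpha_tg_t$. By Jensen's inequality, its independent centered Gaussian coordinates have variance at most $6\kappa_\ell^2/n$. By (5),
$$\langle h,Y_m\rangle=\langle\alpha,\beta\rangle+o(1)=6\tau_*+o(1).$$

For $\ell<m$, the vector $Y_m-Y_\ell$ is independent of $J_\ell$. Since $|J_\ell|=o(n)$, the norm $\|(Y_m-Y_\ell)_{J_\ell}\|$ is negligible. By Lemma 1, so is $\|(|Y_\ell|-\sqrt6\kappa_\ell\lambda)_+\|$ for every $\ell\le m$. On a substantial event, therefore,
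$$\begin{aligned}
6\tau_*-o(1)&\le\sum_{\ell=0}^m\langle h_{J_\ell},Y_\ell\rangle\le\sqrt6\,\lambda\sum_j|h_j|\kappa_{\ell(j)}+o(1)\\
&\le\sqrt6\,\lambda\sum_{j\in S}|h_j|(1+\kappa_{\ell(j)})+o(1)\\
&\le\sqrt{6\tau}\,\Big(\sum_jh_j^2\psi_{\ell(j)}\Big)^{1/2}+o(1).
\end{aligned}$$
The second line uses $\kappa\le1$ and (4). The third uses Cauchy–Schwarz.

Summation by parts and (6) give
$$\sum_jh_j^2\psi_{\ell(j)}\le\frac1m\sum_{\ell=1}^m\psi_\ell+o(1).$$
Let $n\to\infty$ and then $m\to\infty$. We get $6\tau_*\le\sqrt{6\tau}\sqrt{6\tau_*}$, contradicting $\tau<\tau_*$. ∎

### 3.3 Proof of Theorem 3

Call $A$ *successful* if a non-identifiable $s$ as in the statement exists and the variable $\Delta$ of Lemma 1 is at most $\Delta_n$. Here $\Delta_n\to0$ slowly enough that the second condition has probability tending to 1. Suppose that, along a subsequence, the probability of success is bounded below. On success, choose such an $s$, with support $S$.

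We fix constants in the following order: $\varepsilon$, small in terms of $\tau$; then $\eta$ and $\Lambda$; then $\gamma$.

Let $D$ be the degree of $f$, and choose an integer $N$ with $D+1\ll N\ll k$. Form $A'$ by resampling each column independently with probability $1/N$, keeping all seeds. Let $I$ be the set of resampled indices. The Efron–Stein decomposition $f=\sum_Qf_Q$ over sets of columns [16, Chapter 8] gives
$$\mathbb E\|f(A)-f(A')\|^2=2\sum_Q\big(1-(1-1/N)^{|Q|}\big)\,\mathbb E\|f_Q\|^2.\tag{7}$$
This is at most $(2D/N)\,\mathbb E\|f\|^2=o(k)$.

Primes denote objects computed from $A'$. Statements involving $o_P$ are restricted to the event that both matrices are successful. In particular, $s$ and $s'$ differ in $o_P(k)$ places.

**Step 1: a stable certificate.** Let $h$ minimize the strongly convex function
$$F(z)=\|Az\|+\big(\lambda\|z_{S^c}\|_1-\tfrac14\big)_++\big(\tfrac14-\lambda\langle s,z\rangle\big)_++\varepsilon\|z\|^2.$$

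For a null vector $z$, Lemma 1 gives $(1-\Delta_n-\sqrt\tau)\|z\|\le\lambda\|z_{S^c}\|_1$. Since $\sqrt\tau<0.63$, it follows that $\|z\|\le3\lambda\|z_{S^c}\|_1$. Scaling the vector in (1) so that $\lambda\langle s,z\rangle=1/4$ shows that $\min F\le\varepsilon$. Consequently,
$$\|h\|\le1,\quad\|Ah\|\le\varepsilon,\quad\lambda\|h_S\|_1\ge\tfrac14-\varepsilon,\quad\lambda\|h_{S^c}\|_1\le\tfrac14+\varepsilon,\quad\lambda\|h\|_1\le1.\tag{8}$$

The set $I$ is independent of $A$, so $\|h_I\|$ and $\lambda\|h_I\|_1$ are $o_P(1)$. Also $A'h_{I^c}=Ah_{I^c}$. Changing $o_P(k)$ entries of $s$ changes the two middle terms of $F$ by $o_P(1)$, by Cauchy–Schwarz. Lemma 1 thus gives
$$F'(h_{I^c})\le\min F+o_P(1).$$
By symmetry, $\min F\le\min F'+o_P(1)$. Strong convexity now yields
$$\|h-h'\|=o_P(1).\tag{9}$$

**Step 2: peeling.** For $\eta>0$, put $\Lambda=\sqrt{40/(\varepsilon\eta)}$, and call $(\eta^{-1/4}\lambda,\,2\Lambda\lambda]$ the window of $\eta$. Take $\lceil200/\varepsilon^2\rceil$ constants $\eta\le(\varepsilon^2/400)^2$ with disjoint windows. For at least one of them, the entries of $h$ with modulus in the window have squared norm at most $\varepsilon^2/200$. For that $\eta$,
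$$\|h_B\|\le\varepsilon/10\quad\text{whenever }\sigma(B)\le2\eta\text{ and }\max_{j\in B}|h_j|\le2\Lambda\lambda,\tag{10}$$
because entries below the window contribute at most $2\sqrt\eta$ to $\|h_B\|^2$. Passing to a subsequence, fix $\eta$ so that success and (10) hold together with probability bounded below.

Take a small $\gamma\le\varepsilon\eta/40$. Add to the seed independent uniform variables
$$\zeta\in[\varepsilon^2,2\varepsilon^2],\qquad\Lambda_1\in[\Lambda,2\Lambda],\qquad\varepsilon_1,\varepsilon_2,\ldots\in[\varepsilon,2\varepsilon].$$
Start from $J=\{j:|h_j|>\zeta\lambda\}$, which has size at most $\varepsilon^{-2}$. In round $i$, call $j\in J$ *removable* if
$$|h_j|\le\Lambda_1\lambda\quad\text{and}\quad e_j:=|\langle a_j,Ah_J\rangle-h_j|-\lambda\|Ah_J\|\le\varepsilon_i\lambda.$$
Delete the first $\lfloor\gamma/\lambda^2\rfloor$ removable indices from $J$, or all of them if there are fewer.

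**Lemma 3.** *If $\varepsilon$ and then $\gamma$ are small enough and $n$ is large, then on success $\sigma(J)\ge\varepsilon^2$ in every round.*

*Proof.* Suppose that $\sigma(J)<\varepsilon^2$ at some point. List the nonempty deleted batches in reverse order as $D_1,\dots,D_\nu$. Put $u_0=h_J$ and $u_i=u_{i-1}+h_{D_i}$, and define
$$q_i=\|h_{D_i}\|^2,\qquad R_i=\sqrt{\|Au_i\|^2+13\varepsilon},$$
$$M_i=\lambda\|(u_i)_S\|_1,\qquad Z_i=R_i+\lambda\|u_i\|_1.$$
Lemma 1 gives $\|Au_i\|\le3$, so $R_i\ge\|Au_i\|+2\varepsilon$. For small $\gamma$, it also gives $\|Ah_{D_i}\|^2\le(1+\varepsilon)q_i$. Removability implies
$$\langle Ah_{D_i},Au_i\rangle\ge q_i-R_i\lambda\|h_{D_i}\|_1.$$
Expanding $\|Au_i-Ah_{D_i}\|^2$, we obtain
$$R_i^2-R_{i-1}^2+2R_i\lambda\|h_{D_i}\|_1\ge(1-\varepsilon)q_i.$$
Now use $R_i^2-R_{i-1}^2\le2R_i(R_i-R_{i-1})$ and $R_i\le Z_i-M_i$. This shows that $Z_i$ is nondecreasing and that
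$$2(Z_i-M_i)(Z_i-Z_{i-1})\ge(1-\varepsilon)q_i.\tag{11}$$

The function $\Phi(M/Z)$, with $\Phi$ from (3), is smooth on the convex region $M\ge0$, $M+\sqrt\varepsilon\le Z\le5$. This region contains all the points $(M_i,Z_i)$. With $\theta=M/Z$ and $\xi=\theta/(Z-M)$, the partial derivatives are $2\xi$ and $-2\xi^2(Z-M)$. Taylor expansion at $(M_i,Z_i)$ and (11) give
$$\begin{aligned}
\Phi(\theta_i)-\Phi(\theta_{i-1})&\le2\xi_i(M_i-M_{i-1})-(1-\varepsilon)\xi_i^2q_i+\rho_i\\
&\le\frac{(M_i-M_{i-1})^2}{(1-\varepsilon)q_i}+\rho_i\le\frac{\sigma(D_i\cap S)}{1-\varepsilon}+\rho_i,
\end{aligned}$$
where $\rho_i$ is the remainder.

Both $M_i$ and $Z_i$ are monotone and bounded. Their increments are $O(\sqrt{q_i})=O(\Lambda\sqrt\gamma)$. Hence $\sum_i|\rho_i|\le C(\varepsilon)\Lambda\sqrt\gamma$.

At the start, $M_0\le\varepsilon$, so $\theta_0\le\sqrt\varepsilon$. At the end, the tail $v=h-u_\nu$ satisfies $\|v\|^2\le\zeta\lambda\|h\|_1\le2\varepsilon^2$. By (8) and Lemma 1, $\|Au_\nu\|\le\lambda\|v\|_1+4\varepsilon$. Thus
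$$Z_\nu\le\lambda\|h\|_1+O(\sqrt\varepsilon),\qquad M_\nu\ge\lambda\|h_S\|_1-2\varepsilon.$$
By (8), $\theta_\nu\ge1/2-O(\sqrt\varepsilon)$. Summing the increments of $\Phi$ gives
$$\tau_*-O(\sqrt\varepsilon)\le\frac{\tau}{1-\varepsilon}+C(\varepsilon)\Lambda\sqrt\gamma.$$
This is false when $\varepsilon$ and then $\gamma$ are small. ∎

**Lemma 4.** *In each fixed round, $|J\,\triangle\,J'|=o_P(k)$.*

*Proof.* We use the following observation. Suppose two vectors on $O(k)$ indices are at distance $o_P(1)$. Compare their entries with $\lambda$ times an independent variable that is uniform on a fixed interval. The conditional expected number of disagreements is at most a constant times their ℓ₁ distance divided by $\lambda$. This is $o_P(k)$.

Apply the observation to $|h|$ and $|h'|$, on the $O(k)$ indices where one of them exceeds $\varepsilon^2\lambda$. By (9), the initial sets and the tests $|h_j|\le\Lambda_1\lambda$ each disagree in $o_P(k)$ places.

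Suppose the claim holds in round $i$. Every $j\in J\triangle J'$ has $\min(|h_j|,|h_j'|)\le2\Lambda\lambda$. Hence (9) gives $\|h_J-h'_{J'}\|=o_P(1)$. The restrictions of these two vectors to $I$ also have norm $o_P(1)$.

By Lemma 1, submatrices with $O(k)$ columns have bounded norm. Therefore $\|Ah_J-A'h'_{J'}\|=o_P(1)$, and the vectors $e$ and $e'$ are at distance $o_P(1)$ on $(J\cap J')\setminus I$. Moreover, $|J\cap I|=o_P(k)$.

The observation, applied with $\varepsilon_i$, shows that the removable sets differ in $o_P(k)$ places. Selecting a prescribed number of first elements at most doubles a symmetric difference. This proves the claim for round $i+1$. ∎

Within a bounded number of rounds, some round has fewer than $\lfloor\gamma/\lambda^2\rfloor$ removable indices. Passing to a subsequence, fix a round for which this, success and (10) hold together with probability at least $\pi>0$. Call such inputs, including their seeds, *good*. From now on, $J$ is the set at the start of that round.

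For a good input, $\varepsilon^2\le\sigma(J)\le\varepsilon^{-2}$. Outside an *exceptional* subset of size at most $\gamma+\Lambda^{-2}\le\varepsilon\eta/20$, every $j\in J$ satisfies
$$|h_j|\le2\Lambda\lambda,\qquad|\langle a_j,Ah_J\rangle-h_j|>\lambda(\|Ah_J\|+\varepsilon).\tag{12}$$
This is the core.

**Step 3: a long path of cores.** We now regard $J$ as a set of column vectors, so that a resampled column is a new element. Call a pair of inputs *admissible* if both are good and their cores have a symmetric difference of size at most $\eta$.

The resampling operator is self-adjoint and positive semidefinite, so $A$ and $A'$ are both good with probability at least $\pi^2$. We also have $|J\cap I|+|J'\cap I|=o_P(k)$. By Lemma 4, the pair is admissible with probability at least $\pi^2/2$ for large $n$.

Put $r=\lceil9\varepsilon^{-3}/\eta\rceil$. Choose an integer $K$ with $e^{-K}(\varepsilon^{-2}+2r\eta)\le\varepsilon^2/4$. Run the resampling chain for $T=2rKN$ steps, with the seed fixed.

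Let $\mathcal K$ be the transition operator restricted to admissible pairs. It is self-adjoint and $T$ is even. By the spectral theorem and Jensen's inequality, all steps are admissible with probability
$$\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T\ge(\pi^2/2)^T=e^{-o(k)}.\tag{13}$$

Write $J_t$ for the core at time $t$. Put $U_0=J_0$ and $t_0=0$. While the steps remain admissible, define for $1\le\ell\le r$
$$t_\ell=\min\{t>t_{\ell-1}:\sigma(J_t\setminus U_{\ell-1})\ge\eta\},$$
$$B_\ell=J_{t_\ell}\setminus U_{\ell-1},\qquad U_\ell=U_{\ell-1}\cup B_\ell.$$
Admissibility gives $\eta\le\sigma(B_\ell)\le2\eta$.

The set $U_{\ell-1}$ is known at the stopping time $t_{\ell-1}$. Each of its columns survives $KN$ further steps with probability at most $e^{-K}$, independently. By Chernoff's bound, the survivors have size at most $\varepsilon^2/2$, except with probability $e^{-ck}$. Since every core has size at least $\varepsilon^2$, this forces $t_\ell\le t_{\ell-1}+KN$.

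Finally, draw the initial and replacement columns from a pool of $(1+4rK)p$ independent Gaussian vectors. The pool is exhausted with probability at most $e^{-cp}$. By (13), there is thus an admissible path on which $B_1,\dots,B_r$ all exist and Lemma 2 holds for the pool, with $2r+1$ sets of total size at most $\varepsilon^{-2}+2r\eta$.

**Step 4: the contradiction.** At time $t_\ell$, split $B_\ell$ into its exceptional part $E_\ell$ and the remainder $C_\ell$. Put
$$u=h_J,\qquad z=u-u_{C_\ell},\qquad b=\sqrt{\sigma(C_\ell)}.$$
By (10), $\|u_{C_\ell}\|\le\varepsilon/10$. By Lemma 1, $\|A_{C_\ell}^\top A_{C_\ell}-\mathrm{Id}\|\le3b$ and $\|Az\|\le\|Au\|+\varepsilon/5$. Then (12) gives
$$\|A_{C_\ell}^\top Az\|\ge b(\|Au\|+\varepsilon)-3b\|u_{C_\ell}\|\ge b(\|Az\|+\varepsilon/2).$$
In particular $Az\ne0$. Since $\|Az\|\le3$, the unit vector $w_\ell=Az/\|Az\|$ satisfies
$$\|A_{C_\ell}^\top w_\ell\|^2\ge(1+\varepsilon/3)\,\sigma(C_\ell)\ge(1+\varepsilon/4)\,\sigma(B_\ell).$$

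The vector $w_\ell$ lies in the span of $U_{\ell-1}\cup E_\ell$. Apply Lemma 2 to the sets $U_0,E_1,C_1,\dots,E_r,C_r$, using the zero vector for each $E_\ell$. It gives
$$(1+\varepsilon/4)\sum_\ell\sigma(B_\ell)\le\varepsilon^{-2}+\sum_\ell\sigma(B_\ell)+1.$$
Hence $r\eta\le8\varepsilon^{-3}$, contrary to the choice of $r$. ∎

## 4 Algorithm

### 4.1 The greedy search

Fix $m\ge2$ and put $d=1/(2m-1)$. For $1\le\ell\le m$, define
$$u_\ell=1-\frac{2\ell^2d}{2\ell-1}>0,\qquad t_\ell=\frac{(2\ell-1)d^2}{u_\ell}.$$
Divide the columns into $m+1$ nearly equal blocks.

**Algorithm 1.** Start with $x=0$ and a fixed unit vector $w$. For $\ell=1,\dots,m$:

1. Compute $A^\top w$.
2. Let $S_\ell$ be the set of $j$ in block $\ell$ with $\langle a_j,w\rangle\le-z_\ell$. The deterministic threshold $z_\ell$ is chosen so that $\mathbb E|S_\ell|=t_\ell/\lambda^2$.
3. Set $x_j=\lambda u_\ell$ on $S_\ell$, and replace $w$ by $Ax/\|Ax\|$.

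Return $x$ if it is $k$-sparse, and 0 otherwise.

The algorithm uses $2m$ products. It never uses the last block, which serves only to prove that the output is not identifiable.

### 4.2 Proof of Theorem 1

**Lemma 5.** *Let $w$ be a unit vector independent of a block of $\Theta(p)$ columns.*

*(a) Suppose $K\to\infty$ and $\log(K/n)=o(L)$. Let $E$ be the set of columns in the block with $\langle a_j,w\rangle\ge z$, where $z$ is chosen so that $\mathbb E|E|=K$. Then, in probability,*
$$|E|\sim K,\qquad\sum_{j\in E}\langle a_j,w\rangle\sim K\lambda,\qquad\Big\|P_{w^\perp}\sum_{j\in E}a_j\Big\|^2\sim K.$$

*(b) With probability tending to 1, some $v$ supported on the block satisfies $Av=w$ and $\lambda\|v\|_1\le1+o(1)$.*

*Proof.* (a) Gaussian tail estimates give $z\sim\lambda$. The mean overshoot above $z$ is at most $1/(nz)=o(\lambda)$. The count $|E|$ is binomial, and the components orthogonal to $w$ are independent of $E$.

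(b) Apply (a) to half of the block with $K=nL$. The vector $v=\mathbf 1_E/\sum_{j\in E}\langle a_j,w\rangle$ has ℓ₁ norm asymptotic to $1/\lambda$. Its residual $w-Av$ has norm asymptotic to $1/(\lambda\sqrt K)$.

Represent this residual by least squares on $2n$ further columns. Their least nonzero singular value is bounded below with probability tending to 1. The additional ℓ₁ norm is $O(\sqrt{n/K}/\lambda)=o(1/\lambda)$. ∎

Apply Lemma 5(a) to $-w$ in each round. After round $\ell$, the norm $\|Ax\|$ converges in probability to $R_\ell$, where $R_0=0$ and
$$R_\ell^2=(R_{\ell-1}-u_\ell t_\ell)^2+u_\ell^2t_\ell.$$
Put $\theta_\ell=\ell d$, so that $u_\ell t_\ell=\theta_\ell^2-\theta_{\ell-1}^2$. The identity
$$(\theta_\ell-\theta_\ell^2)^2-(\theta_{\ell-1}-\theta_\ell^2)^2=(2\ell-1)d^2-2\ell^2d^3=u_\ell^2t_\ell$$
shows by induction that $R_\ell=\theta_\ell(1-\theta_\ell)$. At the end, $\lambda\|x\|_1\to\theta_m^2$.

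Since $\theta_m>1/2$, we have $R_m<\theta_m^2$. By Lemma 5(b), the last block represents $Ax$ with strictly smaller ℓ₁ norm than $x$. So $x$ is not identifiable.

The size of its support tends to $\sum_\ell t_\ell$. As $u_\ell=1-\theta_\ell+O(d)$, this sum tends to $\Phi(1/2)=\tau_*$ when $m\to\infty$. Choosing $m$ with $\sum_\ell t_\ell<\tau$ proves the first assertion.

### 4.3 Degree of the algorithm

Assume that $\log k/\log L\to\infty$, and form $A'$ as in Section 3.3 with $N=\lceil\sqrt k\rceil$. Call a variable *tiny* if it is $O_P(L^{-C})$ for every $C$. Then $1/N$ is tiny.

Suppose that $\|w-w'\|$ is tiny at the start of round $\ell$. Two standard Gaussians of correlation $\cos\phi$ fall on opposite sides of a level $y$ with probability at most $(\phi/\pi)e^{-y^2/2}$. Here $y=\sqrt n\,z_\ell=O(\sqrt L)$. So the conditional expected number of unchanged columns selected in only one of the two runs is $O(k\sqrt L\,\|w-w'\|)$. The expected number of resampled columns selected in either run is $O(k/N)$.

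The selected sets of columns therefore differ by a tiny fraction of $k$. By Lemma 1, the two vectors $Ax$ differ by a tiny amount. Since $R_\ell>0$, the next $\|w-w'\|$ is tiny as well.

By induction, the output sign vectors satisfy $\mathbb E\|s-s'\|^2=o(k)$. Applying (7) to $s$ shows that its components with $|Q|>N$ have total mean square $o(k)$. Its projection on degree at most $N$ is the required function. This completes the proof of Theorem 1. ∎

## Appendix A – Proof of Lemmas 1 and 2

**Lemma 1.** For a standard Gaussian $X$ and $y>0$, we have $\mathbb E(|X|-y)_+^2\le2e^{-y^2/2}/y^3$. Taking $y=\sqrt{2L}$ gives $\mathbb E\|(|g|-\lambda)_+\|^2=O(L^{-3/2})$. Gaussian concentration proves the first claim.

For unit $h$, we have $\langle g,h\rangle-\lambda\|h\|_1\le\|(|g|-\lambda)_+\|$. The Slepian and Gordon comparison inequalities [8] therefore give
$$\mathbb E\max_{\|h\|=1}\big(\|Ah\|-\lambda\|h\|_1\big)\le1+o(1),$$
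$$\mathbb E\min_{\|h\|=1}\big(\|Ah\|+\lambda\|h\|_1\big)\ge1-o(1).$$
Both extrema are 1-Lipschitz in the Frobenius norm of $A$. Gaussian concentration proves the second claim. The last follows from $\|h_J\|_1\le\sqrt{|J|}\,\|h_J\|$. ∎

**Lemma 2.** Let $m=o(n)$ be the total number of columns in the sets. There are at most
$$\binom{O(p)}m(r+1)^m\le\exp\big(n\lambda^2m/2+o(n)\big)$$
choices of sets. For each choice, take fixed-precision nets in the unit balls of the successive spans, each depending only on the columns that generate it. Their combined cardinality is $e^{o(n)}$.

Fix one point of each net. By successive conditioning, $n\sum_\ell\|A_{B_\ell}^\top w_\ell\|^2$ is stochastically dominated by $\chi_m^2$. It exceeds $n(\lambda^2m+1/2)$ with probability at most
$$\exp\big(-n\lambda^2m/2-n/4+o(n)\big).$$
Take a union bound over $m$, the sets and the nets. By Lemma 1, the norms $\|A_{B_\ell}\|$ are bounded except with exponentially small probability. Sufficiently fine nets then introduce a total error of at most $1/2$. ∎

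## Appendix B – Proof of Proposition 1

We may assume $1/e<\tau<1$. Choose $r\in(0,\tau)$ with $\mathcal I:=r-1-\log r<\tau$. This is possible because $\tau-1-\log\tau<\tau$.

From the first half of the columns, form $k$ groups of $P=\lfloor p/(2k)\rfloor$ columns. Then $k\log P\sim n\tau/2$. For a set $S$ containing one column of each group, let $y_S=A\mathbf 1_S/\sqrt k$. Let $Z$ count the sets with $\|y_S\|^2\le r$. Each such event has probability $e^{-n\mathcal I/2+o(n)}$.

Put $\varphi(x)=\log(1+x)-rx$. For two sets sharing $\omega k$ columns and any $\mu\ge0$, Chernoff's inequality bounds the joint probability by
$$\exp\Big(-\frac n2\big[\varphi(\mu(1+\omega))+\varphi(\mu(1-\omega))\big]\Big).$$

Let $\mu_0=1/r-1$. The function $\varphi(\mu_0v)-\mathcal I(2v-v^2)$ vanishes at $v=0$, has a double zero at $v=1$, and has positive third derivative. It is therefore nonnegative for $v\ge0$. With $\mu=\mu_0/(1+\omega^2)$, the bracket above is at least
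$$\frac{2\mathcal I}{1+\omega^2}\ge(2-\omega)\,\mathcal I.$$
Consequently,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(n)}\sum_{i=0}^k\binom kiP^{-i}e^{n\mathcal Ii/(2k)}\le2^ke^{o(n)}=e^{o(n)}.$$

Thus $\min_S\|y_S\|\le\sqrt r$ with probability $e^{-o(n)}$. This minimum is 1-Lipschitz in $A$. By Gaussian concentration, it is at most $\sqrt r+o(1)$ with probability tending to 1.

For a minimizing $S$, Lemma 5(b) represents $A\mathbf 1_S$ on the second half of the columns with ℓ₁ norm at most
$$(1+o(1))\frac{\sqrt{rk}}\lambda=(1+o(1))\,k\sqrt{r/\tau}<k.$$
Hence $\mathbf 1_S$ is not identifiable. ∎
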